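\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\LD}{\mathcal{L}_D}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Analysis of the Conjugate Gradient Method\\ for Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a generative adversarial network (GAN) can be viewed as a search for a stationary local Nash equilibrium (LNE) of a two-player game. Naganuma and Iiduka proposed a conjugate gradient method for this problem, and their main theorem makes four assertions about it under constant learning rates. We give a proof of about half a page. One pathwise inequality yields the convergence rate and the bound on the limit inferior, with the original constants. The update rule alone shows that, if the iterates converge, their limit is an exact stationary LNE, which strengthens the original error bound. The fourth assertion concerns an accumulation point. We prove it for a random subsequence and for constants that, while independent of the iteration, are enlarged according to the learning rates. Two examples show that it is false without either qualification.
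\end{abstract}

\begin{table}[ht]
\centering\small
\caption{The four assertions of \cite[Theorem 3.1]{NI23} and their proofs.}
\label{table:1}
\begin{tabular}{p{2.5cm}p{4.6cm}p{3.6cm}p{3.7cm}}
\toprule
Assertion & Argument in \cite{NI23} & Argument here & Result here\\
\midrule
Convergence rate & Moment lemmas and a recursion in expectation & One pathwise inequality & Same bound\\
Limit inferior & Separate proof by contradiction & Immediate from the rate & Same bound\\
Limit of the iterates & Deduced from the assertion below & The steps tend to zero & Error is zero\\
Accumulation point & Nested subsequences and an invalid substitution & Compactness & Same form, with necessarily larger constants\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
A GAN \cite{G14} consists of a generator and a discriminator, each minimizing a loss that depends on the parameters of both. Heusel et al.\ \cite{H17} studied this game under diminishing learning rates on two time scales. Naganuma and Iiduka \cite{NI23} replaced the gradient by a conjugate gradient (CG) direction. Their main result \cite[Theorem 3.1]{NI23} treats constant learning rates and measures progress by the expected residual of a variational inequality. Bounds of the same type for preconditioned methods appear in \cite{SI23,SII24}.

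\subsection{Motivation}
Two questions arise from the proof in \cite{NI23}.
\begin{itemize}
\item That proof uses three lemmas, an argument by contradiction, two nested subsequences, and a summation. How much of this is needed?
\item Both of its conclusions about gradient norms come from substituting an accumulation point, shifted by its gradient, for the reference point of the variational inequality. The accumulation point, however, was selected after the reference point had been fixed. Which conclusions hold without this circular step?
\end{itemize}

\subsection{Contributions of this paper}
Table \ref{table:1} summarizes our answers.
\begin{itemize}
\item We derive the rate and the bound on the limit inferior from a single inequality that serves both players (Theorem \ref{thm:1}(i), (ii)). It also gives the rate for diminishing learning rates (Theorem \ref{thm:2}).
\item We replace the whole chain of contradiction, subsequences, and substitution by a two-line argument for convergent iterates. It proves exact stationarity (Theorem \ref{thm:1}(ii)).
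\item We prove the accumulation-point assertion with explicit constants independent of the iteration (Theorem \ref{thm:1}(iii)). Their dependence on the learning rates has the optimal order (Section \ref{sec:ex}).
\end{itemize}

The last item needs a caution. The statement of \cite[Theorem 3.1]{NI23} asks for constants independent of the iteration, defined through upper bounds. With that wording, and with subsequences allowed to depend on the sample path, we prove all of it. The note to \cite[Table 1]{NI23} also describes the constants as independent of the learning rates. Under that further requirement the accumulation-point assertion is \emph{false}, even for a deterministic convex--concave game.

\section{Mathematical Preliminaries}
\subsection{Problem formulation}
The generator and the discriminator have parameters $\theta\in\R^\Theta$ and $w\in\R^W$. Their losses $\LG$ and $\LD$ are averages of finitely many sample losses $\LG^{(i)}$ and $\LD^{(i)}$. At iteration $n$, the current point is $z_n=(\theta_n,w_n)$, and mini-batches $\mathcal S_n$ and $\mathcal R_n$ of size $m$ give the stochastic gradients
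\[
\mathcal G_n(\theta,w):=\frac1m\sum_{i\in\mathcal S_n}\nabla_\theta\LG^{(i)}(\theta,w),\qquad
\mathcal D_n(\theta,w):=\frac1m\sum_{i\in\mathcal R_n}\nabla_w\LD^{(i)}(\theta,w).
\]
Let $\mathcal F_n$ be the history before these mini-batches are drawn, so that $z_n$ is $\mathcal F_n$-measurable.

\begin{assum}\label{as:1}\leavevmode
\begin{enumerate}
\item[(A1)] Every sample loss is continuously differentiable.
\item[(A2)] The maps $m\mathcal G_n(\cdot,w)$ and $m\mathcal D_n(\theta,\cdot)$ have Lipschitz constants $L_1$ and $L_2$.
\item[(A3)] $\E[\mathcal G_n(z_n)\mid\mathcal F_n]=\nabla_\theta\LG(z_n)$ and $\E[\mathcal D_n(z_n)\mid\mathcal F_n]=\nabla_w\LD(z_n)$.
\end{enumerate}
\end{assum}
Condition (A3) holds for independent, uniformly drawn mini-batches. It has no label in \cite{NI23}, but it is the sampling model used in the proof of Lemma A.3 there.

\begin{prob}\label{prob:1}
Find a \emph{stationary LNE}, that is, a point $z^\star$ with $\nabla_\theta\LG(z^\star)=0$ and $\nabla_w\LD(z^\star)=0$.
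\end{prob}

For nonrandom reference points $\theta$ and $w$, define the residuals
\[
V_n^G:=\E\langle\theta_n-\theta,\nabla_\theta\LG(z_n)\rangle,\qquad
V_n^D:=\E\langle w_n-w,\nabla_w\LD(z_n)\rangle.
\]

\subsection{Conjugate gradient methods}
Given gradients $g_n$, a CG method performs the updates
\begin{equation}\label{cg}
d_n=-g_n+\beta_nd_{n-1},\qquad x_{n+1}=x_n+\alpha_nd_n.
\end{equation}
Classical formulas for $\beta_n$ can be found in \cite[Chapter 5]{NW06}. A constant $\beta_n$ gives the momentum method, and $\beta_n=0$ gives gradient descent. We use only the size of $\beta_n$, so it may depend on the current mini-batch.

\subsection{Relationship to earlier analyses}
Telescoping squared distances is the standard regret argument of Zinkevich \cite{Z03}. It was applied to GANs in \cite{G19}, and it also underlies the rate in \cite{NI23}. Solving a momentum recursion for the gradient is a device used in \cite{A20}. The pathwise bound on CG directions appears in \cite[Lemma A.1]{KI20}, and the selection of a random subsequence comes from \cite{KS01}. Our argument for convergent iterates adapts the familiar fact that gradient descent with a constant step can converge only to a stationary point. We prove each of these steps where it is used. Our contribution is to show that they suffice, and to determine which form of the theorem is true.

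Cycling of gradient methods in games is well known \cite{HMC20,L20}. In particular, \cite[Theorem 3]{L20} gives bounded nonconvergent iterates in a zero-sum game with bilinear coupling. Section \ref{sec:cycle} uses a game of the same general form, chosen so that all constants can be computed by hand.

\section{Conjugate Gradient Method for the Equilibrium Problem}
In the method of \cite{NI23} for Problem \ref{prob:1}, the two players run \eqref{cg} simultaneously.

\begin{algo}\label{algo:1}
Fix $z_0$, $d_{-1}^G$, $d_{-1}^D$, and learning rates $a_n,b_n>0$. For $n=0,1,\dots$, set
\begin{align*}
d_n^G&:=-\mathcal G_n(z_n)+\beta_n^Gd_{n-1}^G,& \theta_{n+1}&:=\theta_n+a_nd_n^G,\\
d_n^D&:=-\mathcal D_n(z_n)+\beta_n^Dd_{n-1}^D,& w_{n+1}&:=w_n+b_nd_n^D.
\end{align*}
\end{algo}

\subsection{Constant learning rate rule}
\begin{assum}\label{as:c}\leavevmode
\begin{enumerate}
\item[(C1)] $a_n=a$ and $b_n=b$ for every $n$.
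\item[(C2)] $0\le\beta_n^G\le\beta^G\le1/2$ and $0\le\beta_n^D\le\beta^D\le1/2$ for every $n$.
\item[(C3)] The sequence $(z_n)$ is bounded almost surely.
\end{enumerate}
\end{assum}

Fix the reference points. We call positive constants $C_i,\tilde K_i$ $(i=1,2)$ \emph{admissible} if, almost surely and for all $n$,
\begin{equation}\label{adm}
\begin{aligned}
\|\theta_n-\theta\|&\le C_1,&\quad \max\{\|\mathcal G_n(z_n)\|,\|d_{-1}^G\|\}&\le\tilde K_1,\\
\|w_n-w\|&\le C_2,& \max\{\|\mathcal D_n(z_n)\|,\|d_{-1}^D\|\}&\le\tilde K_2.
\end{aligned}
\end{equation}
The constants of \cite{NI23} are admissible. There, $C_1$ and $\tilde C_1$ are upper bounds for $\|\theta_n-\theta\|$ and $m\|\mathcal G_n(\theta,w_n)\|$, and
\begin{equation}\label{orig}
\tilde K_1=\max\{(C_1L_1+\tilde C_1)/m,\ \|d_{-1}^G\|\}.
\end{equation}
Condition (A2) gives $m\|\mathcal G_n(z_n)\|\le C_1L_1+\tilde C_1$, as required, and likewise for the discriminator. This is our only use of (A2). As in \cite{NI23}, the constants are nonrandom. Remark \ref{rem:random} covers bounds that depend on the sample path.

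\begin{thm}\label{thm:1}
Let Assumptions \ref{as:1} and \ref{as:c} hold. For any $\theta\in\R^\Theta$, any $w\in\R^W$, and any admissible constants, put
\[
\varepsilon_G:=2\tilde K_1^2a+2C_1\tilde K_1\beta^G,\qquad
\varepsilon_D:=2\tilde K_2^2b+2C_2\tilde K_2\beta^D.
\]
\emph{(i) [Convergence]} We have $\liminf_{n\to\infty}V_n^G\le\varepsilon_G$ and $\liminf_{n\to\infty}V_n^D\le\varepsilon_D$.

\smallskip\noindent
\emph{(ii) [Convergence rate]} For every $N\ge1$,
\begin{equation}\label{rate}
\frac1N\sum_{n=1}^NV_n^G\le\frac{\E\|\theta_1-\theta\|^2}{2aN}+\varepsilon_G,\qquad
\frac1N\sum_{n=1}^NV_n^D\le\frac{\E\|w_1-w\|^2}{2bN}+\varepsilon_D.
\end{equation}
If $z_n\to z^\star$ almost surely, then $z^\star$ is almost surely a stationary LNE. In particular,
\begin{equation}\label{grad}
\E\|\nabla_\theta\LG(z^\star)\|^2\le\varepsilon_G,\qquad
\E\|\nabla_w\LD(z^\star)\|^2\le\varepsilon_D.
\end{equation}
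\emph{(iii) [Accumulation point]} A subsequence of $(z_n)$ with measurable random indices converges almost surely. Its limit $z^\star$ satisfies \eqref{grad} when $\tilde K_1$ and $\tilde K_2$ are replaced by
\begin{equation}\label{big}
\max\{1,(2a)^{-1/2}\}\tilde K_1\quad\text{and}\quad\max\{1,(2b)^{-1/2}\}\tilde K_2.
\end{equation}
These constants are again admissible, so all the assertions hold for them simultaneously.
\end{thm}

In terms of \eqref{orig}, the replacement \eqref{big} amounts to choosing larger upper bounds $\tilde C_i$. Parts (i) and (ii) need no enlargement. The proof is in Appendix \ref{app:1}.

\subsection{Diminishing learning rate rule}
The same argument recovers the general rate inequality of \cite[Theorem 3.2(ii)]{NI23}.

\begin{thm}\label{thm:2}
Let Assumption \ref{as:1}, \emph{(C2)}, and \eqref{adm} hold, and let $(a_n)$ be nonincreasing. For every $N\ge1$,
\[
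\frac1N\sum_{n=1}^NV_n^G\le\frac{C_1^2}{2a_NN}+\frac{2C_1\tilde K_1}{N}\sum_{n=1}^N\E\beta_n^G+\frac{2\tilde K_1^2}{N}\sum_{n=1}^Na_n.
\]
The corresponding bound holds for the discriminator if $(b_n)$ is nonincreasing.
\end{thm}

For example, if $a_n$ is of order $n^{-\eta}$ with $0<\eta<1$ and $\E\beta_n^G=\mathcal O(n^{-\eta})$, the bound is $\mathcal O(N^{-\min\{\eta,1-\eta\}})$.

\section{Toy Examples}\label{sec:ex}
The following examples show that both qualifications in Theorem \ref{thm:1}(iii) are necessary. They are not used in its proof. In both, $m=1$, and all CG parameters and initial directions are zero.

\subsection{The constants must depend on the learning rate}\label{sec:cycle}
Identify $\R^2$ with $\mathbb C$, keeping the real inner product. Give each player one sample, and let
\[
\LG(\theta,w)=-\LD(\theta,w)=\langle\theta,w\rangle+\varphi(\theta)-\varphi(w),\qquad
\varphi(u):=\tfrac12\max\{|u|-1,0\}^2.
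\]
This game is convex--concave. The map $\nabla\varphi$ is the identity minus the projection onto the unit disc, so it is $1$-Lipschitz. Hence Assumption \ref{as:1} holds with $L_1=L_2=1$. Start from $(\theta_0,w_0)=(1,\ii)$ with any $a=b\in(0,4/5]$.

We claim that the iterates stay in the compact set
\[
A:=\{(u,\ii u):1\le|u|\le2\}.
\]
At a point of $A$, put $r:=|u|$ and $h:=1-1/r$. Then
\[
\nabla_\theta\LG=\ii u+hu=(h+\ii)u,\qquad \nabla_w\LD=-u+h\ii u=(h+\ii)\ii u.
\]
One step therefore multiplies both coordinates by $1-a(h+\ii)$. Their new squared modulus is
\[
((1-a)r+a)^2+a^2r^2.
\]
As $r$ runs over $[1,2]$, this increases from $1+a^2\ge1$ to $4-4a+5a^2\le4$. The claim follows, and with it (C3).

On $A$, both gradients have squared norm $r^2+(r-1)^2\in[1,5]$. Thus \eqref{grad} can hold at an accumulation point only if
\[
1\le2\tilde K_1^2a.
\]
The game and the starting point do not depend on $a$, so no constant independent of $a$ works. Moreover, $\tilde K_1=\sqrt5$ is admissible, so for $a\le1/2$ the value \eqref{big} is within a factor $\sqrt5$ of the smallest possible one.

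To compare with \eqref{orig} directly, take any reference point with $|\theta|\le3$. This includes the point $\theta^\star-\nabla_\theta\LG(z^\star)$ substituted in \cite{NI23}, whose squared norm is $1+r^2\le5$. We may choose $C_1=5$ and $\tilde C_1=4$, which give $\tilde K_1=9$. The accumulation-point assertion would then imply $1\le162a$, which is false for $a<1/162$.

\subsection{The subsequence must be random}
Let $\Theta=W=1$, let $\LG^{(s)}=(\theta-s)^2/2$ for $s=\pm1$, and let $\LD=w^2/2$. Start from $z_0=0$ with $a\in(0,1]$. For independent uniform signs $s_n$, the iterates are
\[
w_n=0,\qquad\theta_{n+1}=(1-a)\theta_n+as_n\in[-1,1],
\]
so Assumptions \ref{as:1} and \ref{as:c} hold. Given $\mathcal F_n$, the point $\theta_{n+1}$ takes two equally likely values at distance $2a$. Hence
\[
\mathbb P(|\theta_{n+1}-\theta_k|\ge a)\ge1/2\qquad(k\le n).
\]
No subsequence with nonrandom indices converges, even in probability.

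\section{Conclusion}
The residual bounds for the CG method follow from one pathwise inequality. When the iterates converge under constant learning rates, the update rule forces their limit to be an exact stationary LNE. Neither fact needs a proof by contradiction or a subsequence.

These results have limits. With the constants \eqref{big}, the accumulation-point bound says no more than that the gradients are bounded, and Section \ref{sec:cycle} shows that no bound vanishing with the learning rates holds under these assumptions. We have also not addressed \cite[Theorem 3.2(i)]{NI23}, a separate claim of almost sure convergence under diminishing learning rates and additional stability hypotheses.

\appendix
\section{Lemma}
\begin{lem}\label{lem:1}
Let \eqref{cg} hold with $\alpha_n>0$ and $0\le\beta_n\le1/2$. Fix $x$ and put $u_n:=x_n-x$. If $\|d_{-1}\|\le K$, and $\|g_n\|\le K$ and $\|u_n\|\le C$ for all $n$, then
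\begin{equation}\label{key}
\langle u_n,g_n\rangle\le\frac{\|u_n\|^2-\|u_{n+1}\|^2}{2\alpha_n}+2K^2\alpha_n+2CK\beta_n.
\end{equation}
\end{lem}

\begin{proof}
Since $\|d_n\|\le K+\|d_{n-1}\|/2$, induction gives $\|d_n\|\le2K$ for all $n\ge-1$. From $g_n=-d_n+\beta_nd_{n-1}$ and $u_{n+1}=u_n+\alpha_nd_n$, we get
\[
\langle u_n,g_n\rangle=\frac{\|u_n\|^2-\|u_{n+1}\|^2}{2\alpha_n}+\frac{\alpha_n}{2}\|d_n\|^2+\beta_n\langle u_n,d_{n-1}\rangle.
\]
The last two terms are at most $2K^2\alpha_n$ and $2CK\beta_n$.
\end{proof}

\section{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}
Fix either player and drop its label. For the generator, $x_n=\theta_n$, $x=\theta$, $g_n=\mathcal G_n(z_n)$, $F=\nabla_\theta\LG$, $\alpha_n=a_n$, and $(C,K)=(C_1,\tilde K_1)$. For the discriminator, these are $w_n$, $w$, $\mathcal D_n(z_n)$, $\nabla_w\LD$, $b_n$, and $(C_2,\tilde K_2)$. In both cases Lemma \ref{lem:1} applies almost surely, and (A3) gives
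\begin{equation}\label{mean}
F(z_n)=\E[g_n\mid\mathcal F_n],\qquad V_n=\E\langle u_n,g_n\rangle.
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}\label{app:1}
Write $\alpha$ for the constant learning rate and $\varepsilon=2K^2\alpha+2CK\beta$. We prove the rate first, since it contains (i).

\emph{Rate and limit inferior.} Averaging \eqref{key} over $n=1,\dots,N$ and taking expectations gives
\[
\frac1N\sum_{n=1}^NV_n\le\frac{\E\|u_1\|^2}{2\alpha N}+\varepsilon,
\]
which is \eqref{rate}. The limit inferior of a sequence is at most that of its averages, so (i) follows.

\emph{Limit of the iterates.} If $z_n\to z^\star$ almost surely, then $d_n=(x_{n+1}-x_n)/\alpha\to0$, and hence $g_n=\beta_nd_{n-1}-d_n\to0$ almost surely. By \eqref{mean}, $\|F(z_n)\|\le K$. Continuity of $F$, bounded convergence, and Jensen's inequality now give
\[
\E\|F(z^\star)\|^2=\lim_{n\to\infty}\E\|F(z_n)\|^2\le\lim_{n\to\infty}\E\|g_n\|^2=0.
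\]
This completes (ii).

\emph{Accumulation point.} Let $X_n$ be the first coordinate of $z_n$. Put $n_0:=0$, and let $n_k$ be the least $n>n_{k-1}$ with $|X_n-\liminf_jX_j|\le1/k$. These indices are measurable and, by (C3), almost surely finite, and $X_{n_k}$ converges. Repeating this on the subsequence for each remaining coordinate gives an almost surely convergent subsequence of $(z_n)$, the same for both players. Its limit satisfies $\|F(z^\star)\|\le K$ by continuity. With $K':=\max\{1,(2\alpha)^{-1/2}\}K$, we conclude that
\[
\E\|F(z^\star)\|^2\le K^2\le2K'^2\alpha+2CK'\beta.
\]
This proves (iii). \hfill$\square$

\begin{rem}[Path-dependent bounds]\label{rem:random}
Read literally, (C3) supplies only random bounds. By (A1), we can still choose almost surely finite $C$ and $K$, with $K$ bounding $\|d_{-1}\|$ and the gradients of all mini-batches along the path. Each individual iterate is a bounded random variable, by induction from the fixed initial data, so \eqref{mean} remains valid. Since Lemma \ref{lem:1} is pathwise, (i), \eqref{rate}, and (iii) hold with $\varepsilon$ replaced by $\E\varepsilon\in(0,\infty]$.

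Exact stationarity also persists for independent uniform mini-batches. Almost surely, each of the finitely many mini-batches occurs infinitely often. Then $g_n\to0$ and $z_n\to z^\star$ force every mini-batch gradient to vanish at $z^\star$, and so does their mean $F(z^\star)$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:2}}
Put $s_n:=C^2-\|u_n\|^2\in[0,C^2]$. Since $\alpha_n\le\alpha_{n-1}$,
\[
\sum_{n=1}^N\frac{\|u_n\|^2-\|u_{n+1}\|^2}{\alpha_n}
=\sum_{n=1}^N\frac{s_{n+1}-s_n}{\alpha_n}
\le\sum_{n=1}^N\Bigl(\frac{s_{n+1}}{\alpha_n}-\frac{s_n}{\alpha_{n-1}}\Bigr)
\le\frac{C^2}{\alpha_N}.
\]
Average \eqref{key}, take expectations, and apply \eqref{mean}. \hfill$\square$

\end{document}
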